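\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Sym}{\operatorname{Sym}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\begin{document}
\title{Limits of trivialisable control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regular control-affine systems with three states and one control are trivialisable exactly when three feedback invariants vanish, as shown by Serres and by Schmoderer and Respondek. We determine how far a characterisation of this kind extends to systems $\dot x=F(x,w)$, $\dot w=u$ with $n$ states and $m$ controls. First, every such system is locally a quotient of a $C^\infty$-limit of trivialisable systems with $n-m$ additional controls. For a generic system with $n>2m$, no extension of full rank achieves this with fewer controls, however many states it has. Second, we consider non-degenerate systems, whose velocity sets are $m$-dimensional, locally span the tangent space, and are nowhere cylinders. Among them, trivialisability passes to limits on a fixed neighbourhood if and only if $m\le2$ or $n\le7$. Third, for analytic non-degenerate systems, it can be characterised by the vanishing of continuous functions of jets if and only if $m=1$, or $m=2$ and $n\ge7$.
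\end{abstract}

\section{Introduction}

We study smooth control-affine systems $\dot\xi=f(\xi)+\sum_{i=1}^mg_i(\xi)u_i$ with $n$ states and $m\ge1$ controls, whose distribution $\GG=\operatorname{span}\{g_1,\dots,g_m\}$ is involutive of rank $m$. Locally, such a system is feedback equivalent to
\[
\Sigma_F:\quad \dot x=F(x,w),\quad \dot w=u,\qquad (x,w)\in\XX\times\WW\subset\RR^N\times\RR^m,\quad N=n-m,
\]
with $\XX$ and $\WW$ open and convex. The system is \emph{trivial} if $F$ does not depend on $x$. It is \emph{trivialisable} if it is feedback equivalent to a trivial system, that is, if
\begin{equation}\label{eq:triv}
D\varphi(x)F(x,w)=H(\psi(x,w))
\end{equation}
for a map $H$ and a diffeomorphism $(\varphi(x),\psi(x,w))$ of $\XX\times\WW$ onto an open set. It is trivialisable \emph{at} $\xi_0=(x_0,w_0)$ if this holds on a neighbourhood of $\xi_0$.

Let $(n,m)=(3,1)$, and assume $F\wedge F_w\neq0$ and $F_w\wedge F_{ww}\ne0$. Serres \cite[Theorem 3.4]{Se} and Schmoderer and Respondek \cite[Theorem 3]{SR} characterise local trivialisability by the equations
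\begin{equation}\label{eq:serres}
\kappa=0,\qquad \mathrm L_{f_c}\nu=0,\qquad \mathrm L_{[f_c,g_c]}\nu=0,
\end{equation}
where $\kappa$ is the control curvature, $\nu$ is the centro-affine curvature, and $(f_c,g_c)$ is the canonical pair. Schmoderer and Respondek propose to extend this to several controls, possibly through the curvature of dynamic pairs \cite{JK}. Equations such as \eqref{eq:serres} pass to limits, so the following two notions measure how far an extension can go.

\begin{definition}[Limit-trivial systems]\label{def:limit}
The system $\Sigma_F$ is \emph{limit-trivial} at $\xi_0$ if there are a neighbourhood $\XX'\times\WW'$ of $\xi_0$ and systems $\Sigma_{F_k}$, each trivialisable on all of $\XX'\times\WW'$, such that $F_k\to F$ with all derivatives, uniformly on compact sets.
\end{definition}

We call $S_x=F(x,\WW)$ the \emph{velocity set} at $x$. A \emph{piece} of $S_x$ is the image of a non-empty open subset of $\WW$. The system is \emph{non-degenerate} if, for every $x$,
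\begin{enumerate}[label=(B\arabic*)]
\item $\rk\partial_wF=m$, equivalently $\GG^1=\GG+[f,\GG]$ has rank $2m$;
\item every piece of $S_x$ spans $\RR^N$;
\item no non-zero vector is tangent to a piece of $S_x$ at all its points.
\end{enumerate}
These conditions are feedback invariant and force $n\ge2m+1$. For $(n,m)=(3,1)$ they follow from the assumptions above.

\begin{definition}[Equational tests]\label{def:test}
Let $\mathcal J$ be the set of infinite jets of analytic non-degenerate systems with $n$ states and $m$ controls, with the topology of coefficientwise convergence. An \emph{equational test} is a family of continuous functions $I_\alpha:\mathcal J\to\RR$ with the following property. Such a system is trivialisable at $\xi_0$ if and only if $I_\alpha(j^\infty_\xi F)=0$ for all $\alpha$ and all $\xi$ in some neighbourhood of $\xi_0$.
\end{definition}

Neither the number nor the order of the equations is restricted. Table~\ref{tab} summarises Theorems~\ref{thm:closed} and~\ref{thm:test}.

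\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
Dimensions ($n\ge 2m+1$) & Limit-trivial $\Rightarrow$ trivialisable & Equational test exists\\\hline
$m=1$, or $m=2$ and $n\ge7$ & yes & yes\\
$(n,m)=(5,2),(6,2),(7,3)$ & yes & no\\
$m\ge3$ and $n\ge8$ & no & no
\end{tabular}
\caption{Closure properties of trivialisability among non-degenerate systems}\label{tab}
\end{table}

Trivial systems also occur in geometry. Locally Minkowskian Finsler metrics are characterised by two vanishing tensors \cite{BCS}. Flat cone structures are studied in \cite{Hw,Ma,FK}, and the symmetries of their smooth projective models in \cite{HM,FH}. In our limits the model $H$ of \eqref{eq:triv} is allowed to degenerate, and we know of no earlier treatment of the resulting closure. The closest idea is the local embedding of a Finsler manifold into a normed space of twice the dimension, which goes back to C.-H.~Gu; see \cite{BI1,BI2}. Our main construction embeds a control system into a trivial one in that spirit, and then magnifies the normal directions.

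\subsection{Outline of the paper}

In Section~\ref{sec:univ}, we realise every $\Sigma_F$ as a quotient of a limit-trivial system and prove a matching lower bound on the number of added controls. In Section~\ref{sec:compact}, we show that a non-degenerate limit can fail to be trivialisable only if its velocity set has a quadratic symmetry of square zero. In Section~\ref{sec:dim}, we establish Table~\ref{tab}. A compactness lemma is proved in the appendix.

\subsection{Preliminaries}

\paragraph{Trivialising maps.} Under (B1) we shrink $\XX\times\WW$, when needed, so that each $F(x,\cdot)$ is an embedding. We write $T(x,w)=\operatorname{Im}\partial_wF(x,w)$ and let $\Pi(x,w)$ be the orthogonal projection onto $T(x,w)^\perp$. For $a\in\RR^N$, $\partial_a$ is the derivative in $x$ along $a$. To a local diffeomorphism $\varphi$ we attach the field of symmetric bilinear maps $\Gamma^\varphi=(D\varphi)^{-1}D^2\varphi$. It is unchanged if $\varphi$ is followed by an invertible affine map.

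\begin{lemma}\label{lem:crit}
Assume \textup{(B1)} and $D\varphi(x_0)=I$. Near $(x_0,w_0)$ the following are equivalent:
\begin{enumerate}
\item \eqref{eq:triv} holds for some $H$ and some local diffeomorphism $(\varphi,\psi)$;
\item $D\varphi(x)F(x,w)\in S_{x_0}$;
\item $\Gamma=\Gamma^\varphi$ satisfies
\begin{equation}\label{eq:gamma}
\partial_aF+\Gamma(a,F)\in T\qquad\text{for all }a\in\RR^N.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
This restates \cite[Theorem 1(i)]{SR}. Condition (iii) says that $(x,w)\mapsto D\varphi(x)F(x,w)$ has rank $m$, and each of (i) and (ii) implies this. Conversely, if the rank is $m$, the constant rank theorem gives $D\varphi(x)F(x,w)=F(x_0,\psi(x,w))$ with $\psi(x_0,w)=w$.
\end{proof}

For an analytic germ at $\xi_0$, condition (B2) says that the vectors $\partial_w^\beta F(\xi_0)$ span $\RR^N$, and (B3) says that $\bigcap_\beta\ker\partial_w^\beta\Pi(\xi_0)=0$. Hence non-degeneracy is an open condition on the jets of analytic systems.

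\paragraph{Lie algebras.} We use two classical facts about finite-dimensional real Lie algebras.
\begin{enumerate}[label=(L\arabic*)]
\item The kernel of the Killing form is contained in the radical \cite[Ch.~I, \S5]{Bo}.
\item In a semisimple $\mathbb Z$-graded algebra, for each $e\ne0$ of degree $1$ there is $e'\neq0$ of degree $-1$ with $[[e,e'],e']=-2e'$.
\end{enumerate}
The second is the graded Jacobson--Morozov theorem. It follows from the usual theorem and Morozov's lemma \cite[Ch.~VIII, \S11.2]{Bo} by taking homogeneous components.

\section{Limit-trivial extensions of control-affine systems}\label{sec:univ}

In this section we first show that limit-triviality puts no restriction on quotients. We then determine how many controls must be added.

\subsection{A universal construction}

Write $x=(y,z)$ with $y\in\RR^p$, and suppose that $F=F(y,w)$ does not depend on $z$. Every system has this form with $p=N$. Let $E$ consist of the first $p$ components of $F$, so that $\dot y=E(y,w)$. Let $\Sym_p$ be the space of symmetric $p\times p$ matrices and put $a\odot b=ab^t+ba^t$. For a smooth $\Sym_p$-valued map $R$, define
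\[
\hat\Sigma:\quad\left\{\begin{array}{ll}
\dot x=F(y,w), & \dot w=u,\\
\dot P=a\odot E(y,w)+R(y,w),\quad & \dot a=v,
\end{array}\right.\qquad P\in\Sym_p,\quad a,v\in\RR^p.
\]
This system has $m+p$ controls and projects onto $\Sigma_F$. The term $R$ will be needed for one example only.

\begin{theorem}[Universality of limit-trivial systems]\label{thm:univ}\leavevmode
\begin{enumerate}
\item For all $F$ and $R$, the system $\hat\Sigma$ is limit-trivial at every point.
\item If $\Sigma_F$ is non-degenerate, $p\ge2$, and $E$ does not vanish, then $\hat\Sigma$ is non-degenerate.
\item Suppose, in addition, that no $S_x$ contains a line segment. If $\hat\Sigma$ is trivialisable at a point, then $\Sigma_F$ is trivialisable at the projection of that point.
\end{enumerate}
\end{theorem}

For instance, take the unit-speed system $\dot y=y_2(\cos w,\sin w)$ of the hyperbolic plane, and $R=0$. Since $\kappa\ne0$, we obtain a limit-trivial system with $8$ states and $3$ controls that is nowhere trivialisable. It even satisfies the direct analogues of the assumptions of \cite[Theorem 3]{SR}: the fields $f,g_i,[g_i,f]$ are independent, and $\GG^1+[\GG,\GG^1]$ is the whole tangent bundle.

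\begin{proof}
(i) Let $\hat\Sigma_\epsilon$ be obtained from $\hat\Sigma$ by replacing $y$ by $y+\epsilon a$ in $F$, $E$, and $R$. For small $\epsilon$ these systems are defined on a fixed neighbourhood of the given point, and they converge smoothly to $\hat\Sigma$. For $\epsilon\neq0$, replace $(P,a)$ by
\[
Z=yy^t+\epsilon P,\qquad \zeta=y+\epsilon a.
\]
This is a global change of coordinates. After the feedback that makes $\dot\zeta$ a control, the remaining equations are $\dot w=u$ and
\[
\dot x=F(\zeta,w),\qquad \dot Z=\zeta\odot E(\zeta,w)+\epsilon R(\zeta,w).
\]
Thus $\hat\Sigma_\epsilon$ is trivialisable.

(ii) Condition (B1) holds because $a\mapsto a\odot E$ is injective. Consider a piece on which $w$ ranges over a connected open set $\mathcal O$. By (B2) for $\Sigma_F$, the vectors $E(y,w)$, $w\in\mathcal O$, span $\RR^p$. Hence the matrices $b\odot E(y,w)$, $b\in\RR^p$, span $\Sym_p$. A linear form vanishing on the piece therefore vanishes on $\Sym_p$, and then it is zero by (B2) for $\Sigma_F$.

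Now let $(b,B)\in\RR^N\times\Sym_p$ be tangent to the piece at all its points. Then $b=0$ by (B3) for $\Sigma_F$, so $B\in\RR^p\odot E(y,w)$ for all $w\in\mathcal O$. A non-zero quadratic form has at most two linear factors up to scale. So if $B\ne0$, the direction of $E$ is constant on $\mathcal O$, which contradicts (B2) because $p\ge2$.

(iii) Let $\Phi(x,P)$ be a trivialising map whose differential is the identity at the base point. By Lemma~\ref{lem:crit}(ii), at each nearby point $D\Phi$ maps a piece of the velocity set of $\hat\Sigma$ into the velocity set at the base point. That piece contains segments in the directions $b\odot E$, which span $\Sym_p$. On the other hand, every segment in a velocity set of $\hat\Sigma$ is parallel to $\Sym_p$, since it must project to a point of $S_x$. Hence $D\Phi$ preserves $\Sym_p$, so the first $N$ components of $\Phi$ form a map $\varphi(x)$ independent of $P$. Projecting, we get $D\varphi(x)F(y,w)\in S_{x_0}$, and Lemma~\ref{lem:crit} applies.
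\end{proof}

\begin{remark}[Collapse of the abelian symmetries]
Trivialisability amounts to an abelian algebra of symmetries complementary to $\GG$ \cite[Theorem 1(ii)]{SR}. For $\hat\Sigma_\epsilon$, this algebra acts on the $(x,P)$-space by the translations in $z$ and $P$ and by the fields $\epsilon\,b\cdot\partial_y-(b\odot y)\cdot\partial_P$. As $\epsilon\to0$ it stays abelian and keeps its dimension. Only the transversality is lost.
\end{remark}

\begin{remark}[Adding integrators]
Take $p=N$ and $R=0$, assume $F_1\ne0$, and keep only the first rows of $P$ and $Z$. The proof of (i) is unchanged, and $a\mapsto a_1F+F_1a$ is invertible. So near any point where $F\neq0$, the product of $\Sigma_F$ with $N$ decoupled double integrators is limit-trivial. This product violates (B3).
\end{remark}

\subsection{A lower bound on the number of added controls}

Let $m<N$. Under (B1) we may assume $F=(w,F_{m+1}(x,w),\dots,F_N(x,w))$. Call such an $F$ \emph{transcendental} at $\xi_0$ if the Taylor coefficients of $F_{m+1}$ at $\xi_0$ are algebraically independent over $\mathbb Q$. Each non-zero rational polynomial vanishes on a closed nowhere dense set of jets, so this property is residual in the $C^\infty$ topology. Choosing small coefficients gives analytic examples.

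\begin{theorem}[Optimal number of controls]\label{thm:lower}
Let $m<N$ and let $F$ be transcendental at $\xi_0$. Consider an extension of full rank,
\[
\dot x=F(x,w),\quad \dot q=G(x,q,w,a),\quad\dot w=u,\quad\dot a=v,\qquad a\in\RR^l,\quad \rk\partial_aG=l,
\]
with $q$ of any dimension. If it is limit-trivial at a point above $\xi_0$, then $l\ge N$.
\end{theorem}

Theorem~\ref{thm:univ}(i) with $p=N$ attains the bound. The proof is a count of Taylor coefficients of the kind used by Hilbert for analytic superpositions.

\begin{proof}
Write $\hat F=(F,G)\in\RR^M$, and let $\hat F_k\to\hat F$ be as in Definition~\ref{def:limit}. By \eqref{eq:triv}, $\hat F_k=A_k(x,q)H_k(\psi_k)$, where $A_k$ is an $M\times M$ matrix and $H_k$ depends on $m+l$ variables. Let $\pi$ be the projection onto $x_1,\dots,x_m$ and $l$ of the $q$-coordinates, chosen so that $\pi\hat F$ has an invertible derivative in $(w,a)$ at the base point. The same holds for $\pi\hat F_k$ when $k$ is large.

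Express the $(m+1)$-st component of $\hat F_k$ as a function of $x$, $q$, and $\omega=\pi\hat F_k$. Freeze $q$ and the last $l$ components of $\omega$ at their values at the base point. We get a function $\chi_k$ of $N+m$ variables, whose Taylor coefficients converge to those of $F_{m+1}$ at $\xi_0$. Explicitly, $\chi_k$ is the $(m+1)$-st component of $A_k(x,q_0)H_k(\theta)$, where $\theta$ solves
\[
\pi A_k(x,q_0)H_k(\theta)=\omega .
\]
By implicit differentiation, the $r$-jet of $\chi_k$ is the value of a rational map, defined over $\mathbb Q$ and independent of $k$, at the $r$-jets of $A_k(\cdot,q_0)$ and $H_k$. This map has $\binom{N+m+r}{N+m}$ components and
\[
M^2\binom{N+r}{N}+M\binom{m+l+r}{m+l}
\]
arguments. If $l<N$, the number of arguments is $O(r^{N+m-1})$. For large $r$ the components therefore satisfy a non-zero polynomial equation over $\mathbb Q$. It holds for the jets of all $\chi_k$, hence for that of $F_{m+1}$, which is a contradiction.
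\end{proof}

\section{Structure of non-degenerate limit-trivial systems}\label{sec:compact}

The maps that trivialise $\hat\Sigma_\epsilon$ diverge along the quadratic vector field $yy^t\cdot\partial_P$. In this section we show that a field of this type is present whenever a non-degenerate limit is not trivialisable.

Let $S\subset V=\RR^N$ be an $m$-dimensional submanifold satisfying (B2) and (B3). Let $\fg$ be the Lie algebra of linear vector fields tangent to $S$. For $j\ge-1$, let $\fs_j$ be the space of homogeneous polynomial fields $Y$ of degree $j+1$ with $DY(x)\in\fg$ for all $x$. Then $\fs=\bigoplus\fs_j$ is a graded Lie algebra, the usual prolongation of $\fg$, with $\fs_{-1}=V$ and $\fs_0=\fg$.

We identify $Y$ with the symmetric multilinear map satisfying $Y(x)=Y(x,\dots,x)$. For $j\ge0$, we have $Y\in\fs_j$ exactly when $Y(v,\cdot,\dots,\cdot)$ takes values in $T_vS$ for every $v\in S$. A \emph{square-zero symmetry} of $S$ is a non-zero $X\in\fs_1$ with $X(a,X(b,c))=0$ for all $a,b,c\in V$.

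\begin{theorem}[Limits that are not trivialisable]\label{thm:compact}
Let a non-degenerate system $\Sigma_F$ be limit-trivial, but not trivialisable, at $(x_0,w_0)$. Then a neighbourhood $S$ of $F(x_0,w_0)$ in $S_{x_0}$ has a square-zero symmetry. Moreover, $m\ge3$, $N\ge5$, and every point of a dense open subset of $S$ lies in a planar disc contained in $S$.
\end{theorem}

In particular, in all dimensions, a non-degenerate limit-trivial system whose velocity sets contain no planar disc is locally trivialisable. The proof uses three lemmas on $\fs$.

\begin{lemma}\label{lem:finite}
We have $\fs_j=0$ for $j\ge m$. If $m=2$ and $N\ge5$, then also $\fs_1=0$.
\end{lemma}
\begin{proof}
By (B2), the points of $S$ outside a given proper subspace form a dense open set. By (B3), so do the points $v$ for which $T_vS$ does not contain a given non-zero subspace.

Let $0\ne Y\in\fs_{d-1}$. For $v_1,\dots,v_i\in S$, let $I_i$ be the span of the values of $Y(v_1,\dots,v_i,\cdot,\dots,\cdot)$. If $I_i\ne0$ and $i<d$, we can choose $v_{i+1}$ with $I_{i+1}\ne0$ and $I_i\not\subset T_{v_{i+1}}S$. Since $I_{i+1}\subset I_i\cap T_{v_{i+1}}S$, we obtain $m\ge\dim I_1>\dots>\dim I_d\ge1$. Hence $d\le m$.

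Let $m=2$ and $0\ne X\in\fs_1$. Choose $v_1,v_2\in S$ with $X(v_1,v_2)\ne0$ and with distinct tangent planes $T_1,T_2$. These planes meet in a line $\ell$. For $v$ in a dense open set, $X(v_1,v)\neq0$, $X(v_2,v)\ne0$, and $\ell\not\subset T_vS$. The vectors $X(v_i,v)\in T_i\cap T_vS$ are then independent, so $T_vS\subset T_1+T_2$. Thus a piece of $S$ lies in a $3$-dimensional affine space, and (B2) gives $N\le4$.
\end{proof}

\begin{lemma}\label{lem:ruled}
If $S$ has a square-zero symmetry $X$, then $m\ge3$, $N\ge5$, and every point of a dense open subset of $S$ lies in a planar disc contained in $S$.
\end{lemma}
\begin{proof}
Let $U$ be the span of the values of $X$, and put $L_v=X(v,V)\subset U\cap T_vS$. The linear field $X(a,\cdot)$ is tangent to $S$, and its integral curves are the lines $v+sX(a,v)$. So $S$ contains a neighbourhood of $v$ in $v+L_v$.

The pieces on which $\rho=\dim L_v$ is constant cover a dense open set. Consider one of them. By (B2), $\rho\ge1$. By (B3), $L_v$ is not constant on any smaller piece. If $\rho=1$, then $L_{v'}=L_v$ whenever $X(v,v')\ne0$, which is impossible. So $\rho\ge2$. If $m=\rho$, then a piece of $S$ is affine, contrary to (B3). So $m\ge3$.

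Finally, $\dim U\ge\rho+1$ because $L_v$ varies, and $\dim V/U\ge\rho$ because $X(v,U)=0$. Hence $N\ge2\rho+1\ge5$.
\end{proof}

\begin{lemma}[Liouville property]\label{lem:liouville}
Let $\varphi:V\to V$ be an analytic local diffeomorphism defined on all of $V$, with $\varphi(0)=0$, $D\varphi(0)=I$, and $D^2\varphi(0)\ne0$. If $\Gamma^\varphi(x)\in\fs_1$ for all $x$, then $S$ has a square-zero symmetry.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:finite}, $\fs$ is finite-dimensional. Its radical $\fr$ and the terms of the derived series of $\fr$ are invariant under automorphisms, so they are graded ideals.

Suppose first that $\fr_1\ne0$. Let $\mathfrak i$ be the last term of the derived series with $\mathfrak i_1\ne0$, and take $0\ne X\in\mathfrak i_1$. For every $a$, the linear field $X(a,\cdot)$ lies in $\mathfrak i_0$. Its bracket with $X$ lies in $[\mathfrak i,\mathfrak i]_1=0$, that is,
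\[
X(a,X(x,x))=2X(x,X(a,x)).
\]
Taking $a=x$ gives $X(x,X(x,x))=0$. Differentiating this along $a$ gives
\[
X(a,X(x,x))=-2X(x,X(a,x)).
\]
Hence $X(a,X(x,x))=0$, and $X$ is a square-zero symmetry.

We now exclude the case $\fr_1=0$. Let $Y\in\fs_j$ with $j\ge2$. For every homogeneous $Y'$, the operator $\operatorname{ad}Y\operatorname{ad}Y'$ raises degrees, so it is traceless. Thus $Y\in\fr$ by (L1); this observation is classical, cf.\ \cite{KN}. The derivatives of $Y$ of order $j-1$ then lie in $\fr_1=0$. Therefore $\fs_j=0$ for $j\ge2$.

Put $X=\frac12D^2\varphi(0)\in\fs_1$, and let $\theta$ be the time-one flow of $X$ near $0$. It is analytic and has the same $2$-jet at $0$ as $\varphi$. By the variational equation, $D\theta$ is a smooth map into the connected Lie group with algebra $\fg$, so $\Gamma^\theta(x)\in\fs_1$. Suppose that $\varphi-\theta$ has a first non-zero Taylor term $Z$, of degree $d\ge3$. Then
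\[
\Gamma^\varphi-\Gamma^\theta=D^2Z+O(|x|^{d-1}),
\]
so $Z\in\fs_{d-1}=0$, which is absurd. Hence $\varphi=\theta$ near $0$.

The class of $X$ in $\fs/\fr$ is non-zero, and $[[X,a],a]=2X(a,a)$ for $a\in V$. By (L2), after a change of sign, there is $a\notin\fr_{-1}$ with $X(a,a)\equiv a$ modulo $\fr_{-1}$. Since $\fr$ is an ideal, $X$ descends to $V/\fr_{-1}$. On the line through the class of $a$ it is the field $\dot s=s^2$. Therefore
\[
(1-s)\,\varphi(sa)\equiv sa\pmod{\fr_{-1}}
\]
for small $s$, and by analyticity for all real $s$. At $s=1$ this gives $a\in\fr_{-1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
We use the rescaling method of Zalcman \cite{Za}. Shrink $\XX\times\WW$ so that $F_k\to F$ on it, with trivialising maps $\varphi_k$. Put $S=F(x_0,\WW)$ and $\Gamma_k=\Gamma^{\varphi_k}$. Each $\Gamma_k$ satisfies \eqref{eq:gamma} for $F_k$.

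If a subsequence of $\Gamma_k$ were bounded on a ball around $x_0$, then Lemma~\ref{lem:app} of the appendix, applied after an affine normalisation of $\varphi_k$, would give a trivialising map for $F$. So, along a subsequence, there are points $p_k\to x_0$ with $|\Gamma_k(p_k)|\to\infty$.

Put $\delta_k=|\Gamma_k(p_k)|^{-1/2}$. Let $x_k$ maximise $(\delta_k-|x-p_k|)\,|\Gamma_k(x)|$ over $|x-p_k|\le\delta_k$, and call the maximum $\mu_k$. Then $\mu_k\ge\delta_k^{-1}\to\infty$, $x_k\to x_0$, and $r_k=|\Gamma_k(x_k)|^{-1}\to0$. Moreover, $|\Gamma_k(x)|\le2/r_k$ whenever $|x-x_k|\le\mu_kr_k/2$. Define
\[
\tilde F_k(x,w)=F_k(x_k+r_kx,w),\qquad
\tilde\varphi_k(x)=r_k^{-1}D\varphi_k(x_k)^{-1}\bigl(\varphi_k(x_k+r_kx)-\varphi_k(x_k)\bigr).
\]
The field $\Gamma^{\tilde\varphi_k}(x)=r_k\Gamma_k(x_k+r_kx)$ satisfies \eqref{eq:gamma} for $\tilde F_k$. Its norm is $1$ at the origin and at most $2$ on $|x|\le\mu_k/2$. The maps $\tilde F_k$ converge on $V\times\WW$ to $F(x_0,w)$.

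By Lemma~\ref{lem:app}, a subsequence of $\tilde\varphi_k$ converges to an analytic local diffeomorphism $\varphi$ defined on all of $V$, with $|\Gamma^\varphi(0)|=1$. For the trivial system $F(x_0,w)$, equation \eqref{eq:gamma} says that $\Gamma^\varphi(x)\in\fs_1$. Lemmas~\ref{lem:liouville} and~\ref{lem:ruled} complete the proof.
\end{proof}

\section{Dimensions in which trivialisability is a closed condition}\label{sec:dim}

We now establish the two columns of Table~\ref{tab}. The first amounts to showing that the bounds on $m$ and $N$ in Theorem~\ref{thm:compact} are the only restrictions.

\begin{theorem}[Closure under limits]\label{thm:closed}
Let $n\ge2m+1$.
\begin{enumerate}
\item If $m\le2$ or $n\le7$, a non-degenerate system that is limit-trivial at a point is trivialisable at that point.
\item If $m\ge3$ and $n\ge8$, there is an analytic non-degenerate system that is limit-trivial at every point, with analytic approximating systems, and is trivialisable at no point.
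\end{enumerate}
\end{theorem}
\begin{proof}
Since $N\ge m+1$, the conditions $m\ge3$, $n\ge8$ are equivalent to $m\ge3$, $N\ge5$. So (i) follows from Theorem~\ref{thm:compact}. For (ii) we use $\hat\Sigma$ with $p=2$, which adds three $x$-states and two controls.

\emph{Case $N\ge m+2$.} Put $r=N-m\ge2$ and $w=(t,b)\in\RR\times\RR^{m-3}$. On the set $t>0$, $x_1>0$, consider
\[
F=(t,t^2,\dots,t^{r-1},\ h+|b|^2,\ b)\in\RR^{N-3},\qquad h=t^{r+2}+t^{r+1}+x_1t^r .
\]
Condition (B1) is clear, and (B2) holds because the components are independent polynomials. The function $h+|b|^2$ is strictly convex in $(t,b)$, so no $S_x$ contains a segment. This also gives (B3).

Suppose that $\Sigma_F$ is trivialisable at some point. At a fixed $x$, equation \eqref{eq:gamma} gives a matrix $A$ with
\[
\partial_{x_1}F+AF=\tau\,\partial_tF+\textstyle\sum_i\eta_i\,\partial_{b_i}F
\]
on an open set of values of $w$. The coefficients $\tau$ and $\eta_i$ are components of $AF$, so this is a polynomial identity and we may set $b=0$. With $\mathcal P=\operatorname{span}\{t,\dots,t^{r-1},h\}$, the first and the $r$-th components give
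\[
\tau\in\mathcal P,\qquad \tau\,\partial_th-t^r\in\mathcal P .
\]
Comparing degrees, $\tau=ct$ for a constant $c$. Then $ct\,\partial_th-t^r-\lambda h$ has degree less than $r$ for some constant $\lambda$. The coefficients of $t^{r+2}$ and $t^{r+1}$ give $c=\lambda=0$, and the coefficient of $t^r$ gives a contradiction. By Theorem~\ref{thm:univ}, the system $\hat\Sigma$ with $R=0$ has all the required properties.

\emph{Case $N=m+1$, so that $m\ge4$.} Take $F=w\in\RR^{m-2}$ on the set $w_1>0$, $x_1>0$. Let the only non-zero entry of $R$ be
\[
R_{22}=\phi/w_1^2,\qquad \phi=1+w_1+\textstyle\sum_{i\ge3}w_i^2+x_1w_1^4 .
\]
The system $\hat\Sigma$ is limit-trivial and satisfies (B1). With $Q=\dot P$, its velocity sets are the hypersurfaces
\[
K:=C-\phi=0,\qquad C=w_1^2Q_{22}-2w_1w_2Q_{12}+w_2^2Q_{11}.
\]
The polynomial $K$ has degree one in $Q_{22}$, with coprime coefficients. So it is an irreducible quartic, and it divides every polynomial that vanishes on a piece. This proves (B2).

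If a vector is tangent to a piece at all its points, the derivative of $K$ along it is divisible by $K$, hence zero. The vector then annihilates the homogeneous parts $C$ and $\sum_{i\ge3}w_i^2$ separately. The five partial derivatives of $C$ are linearly independent, so the vector is zero. This proves (B3).

If $\hat\Sigma$ were trivialisable at some point, \eqref{eq:gamma} would give a linear vector field $A$ on the $(w,Q)$-space such that $\mathrm L_AK-\partial_{x_1}K$ vanishes on a piece. Hence $\mathrm L_AK+w_1^4=cK$ for a constant $c$. The terms of degree $0$ give $c=0$. Those of degree $1$ give $\mathrm L_Aw_1=0$. Those of degree $4$ then give $w_1^4=0$, a contradiction.
\end{proof}

An equational test also forces trivialisability to extend from a dense set to its closure. The next example, modelled on the conformal compactification of Minkowski space, shows that this can fail in dimensions covered by Theorem~\ref{thm:closed}(i).

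\begin{proposition}\label{prop:scri}
Let $m\ge2$ and $n\in\{2m+1,2m+2\}$. There is a polynomial non-degenerate system that is trivialisable at every point outside a hypersurface, and at no point of that hypersurface.
\end{proposition}
\begin{proof}
Take $x=(q,y,z)\in\RR\times\RR^{m-1}\times\RR$ near $0$ and $w=(s,\omega)\in\RR\times\RR^{m-1}$ near $(1,0)$. Consider
\[
\dot q=s,\qquad\dot y=s\omega,\qquad\dot z=s\Lambda,\qquad \Lambda=|\omega|^2+3y_1\omega_1^2-q\omega_1^3 .
\]
For $n=2m+2$, add one more state with constant velocity $1$.

Conditions (B1) and (B2) are clear. A vector with $(q,y,z)$-components $(b_0,b,b')$ that is tangent along a piece satisfies $b'=b_0\Lambda+D_\omega\Lambda\,(b-b_0\omega)$. Differentiating in $\omega$ gives $D^2_\omega\Lambda\,(b-b_0\omega)=0$. This Hessian is invertible, so $b_0=0$, $b=0$, and $b'=0$. Thus (B3) holds.

Let $h(y)=|y|^2+y_1^3$, so that $q^2\Lambda=h(y-q\omega)-h(y)+q\,Dh(y)\omega$. For $q\ne0$, use the coordinates
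\[
\tilde x=\Bigl(\frac1q,\ \frac yq,\ \frac{h(y)}q-z\Bigr),\qquad \sigma=-\frac s{q^2},\qquad\eta=y-q\omega .
\]
Then $\dot{\tilde x}=(\sigma,\sigma\eta,\sigma h(\eta))$, which is trivial.

For $q=0$, the velocity set lies in the quadric $\dot q\dot z=|\dot y|^2+3y_1\dot y_1^2$. For $q\neq0$, each piece projects onto an open part of an irreducible cubic hypersurface of the $(\dot q,\dot y,\dot z)$-space, so no non-zero quadratic form vanishes on it. By Lemma~\ref{lem:crit}(ii), the system is not trivialisable at any point with $q=0$.
\end{proof}

\begin{theorem}[Existence of equational tests]\label{thm:test}
Let $n\ge2m+1$. An equational test for analytic non-degenerate systems exists if and only if $m=1$, or $m=2$ and $n\ge7$.
\end{theorem}

The main content is the non-existence. The converse follows the classical argument for locally Minkowskian metrics: a compatible connection is unique, and one checks that it is flat.

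\begin{proof}
Suppose that a test exists. By continuity, its functions vanish at every element of $\mathcal J$ that is a limit of jets of analytic trivialisable germs; recall that non-degeneracy is open. For $m\ge3$ and $n\ge8$, all jets of the system in Theorem~\ref{thm:closed}(ii) are such limits. For $(n,m)=(5,2),(6,2),(7,3)$, so are all jets of the system in Proposition~\ref{prop:scri}. The test would accept these systems at every point, a contradiction.

In the remaining dimensions, Lemma~\ref{lem:finite} gives $\fs_1=0$ for every piece of a velocity set. Differentiate $\Pi(\partial_aF+\Gamma(a,F))=0$ at most $l$ times in $w$, treating the symmetric bilinear map $\Gamma$ as a constant unknown. This gives a linear system $M_l\Gamma=b_l$. Put $\Delta_l=\det(M_l^tM_l)$, and set $\Gamma_l=(M_l^tM_l)^{-1}M_l^tb_l$ where $\Delta_l\neq0$. As test functions take, for all $l$, the components of
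\[
\partial_w\Gamma_l,\qquad \Pi\bigl(\partial_aF+\Gamma_l(a,F)\bigr),\qquad
\partial_a\Gamma_l(b,\cdot)-\partial_b\Gamma_l(a,\cdot)+[\Gamma_l(a,\cdot),\Gamma_l(b,\cdot)],
\]
multiplied by $\Delta_l^3$. Here the bracket is the matrix commutator. These are continuous functions of finite jets, and they vanish where $\Delta_l=0$.

If $\varphi$ trivialises the system, then $\Gamma_l=\Gamma^\varphi$ wherever $\Delta_l\ne0$, so all the functions vanish. Conversely, suppose they vanish near $\xi_0$. Analyticity and $\fs_1=0$ give $\Delta_l(\xi_0)\ne0$ for some $l$. Then $\Gamma_l$ depends on $x$ only, satisfies \eqref{eq:gamma}, and is a flat torsion-free connection. By the Frobenius theorem it equals $\Gamma^\varphi$ for a local diffeomorphism $\varphi$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\section{Conclusions and Perspectives}

With three or more controls, trivialisability of analytic non-degenerate systems cannot be characterised by the vanishing of continuous curvatures, whatever their number and order. Any characterisation must use conditions that are not closed, such as the transversality in \cite[Theorem 1(ii)]{SR} or an equality of ranks, or else it must restrict the class of systems further. Our results exclude neither option.

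We have not described the closure of the trivialisable systems completely, since Theorem~\ref{thm:compact} gives only a necessary condition. It would be interesting to know whether, for $(n,m)=(8,3)$, every non-degenerate limit-trivial system is, at generic points, either trivialisable or feedback equivalent to a system $\hat\Sigma$.

\appendix
\section{Compactness lemma for the proof of Theorem~\ref{thm:compact}}

In the following statement, $F_k$ and $\varphi_k$ need only be defined over each compact subset of $\XX$ for large $k$.

\begin{lemma}\label{lem:app}
Let $F_k\to F$ in $C^\infty$ on $\XX\times\WW$, with $\Sigma_F$ non-degenerate. Let $\varphi_k$ be local diffeomorphisms with $\varphi_k(x_0)=0$ and $D\varphi_k(x_0)=I$. Suppose that the fields $\Gamma^{\varphi_k}$ satisfy \eqref{eq:gamma} for $F_k$ and are uniformly bounded on compact sets. Then a subsequence of $\varphi_k$ converges in $C^\infty$ to a local diffeomorphism $\varphi$ on $\XX$, and $\Gamma^\varphi$ satisfies \eqref{eq:gamma} for $F$. If $F$ does not depend on $x$, then $\varphi$ is analytic.
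\end{lemma}
\begin{proof}
By Gronwall's inequality along segments, $D\varphi_k$ and its inverse are uniformly bounded on compact sets. Let $Y_k$ be a fixed column of $(D\varphi_k)^{-1}$. Since $\partial_aY_k=-\Gamma^{\varphi_k}(a,Y_k)$, equation \eqref{eq:gamma} gives the linear equation
\begin{equation}\label{eq:sym}
\Pi_k\,\bigl(DY_k\,F_k-D_xF_k\,Y_k\bigr)=0,
\end{equation}
where $\Pi_k$ is the projection attached to $F_k$.

Fix $x_1\in\XX$. By Lemma~\ref{lem:finite}, there are finitely many $w_\alpha\in\WW$ such that no non-zero symmetric $(m+1)$-linear map $Z$ satisfies
\[
\Pi(x_1,w_\alpha)\,Z(F(x_1,w_\alpha),\cdot,\dots,\cdot)=0\quad\text{for all }\alpha .
\]
This injectivity persists for $F_k$ on a small closed ball $B$ around $x_1$, when $k$ is large. Differentiate \eqref{eq:sym} $m$ times in $x$ at the values $w_\alpha$, and solve for the top derivatives. On $B$ we get $D^{m+1}Y_k=C_k(x)\,j^mY_k$, with $C_k$ bounded in every $C^l(B)$. So $j^mY_k$ solves a linear ordinary differential equation along each ray from $x_1$, and
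\[
\|Y_k\|_{C^l(B)}\le c_l\,|j^m_{x_1}Y_k|
\]
with $c_l$ independent of $k$.

The numbers $|j^m_{x_1}Y_k|$ are bounded. Otherwise a subsequence of $Y_k/|j^m_{x_1}Y_k|$ would converge smoothly to a field with a non-zero $m$-jet, and that field would vanish identically because the $Y_k$ are bounded. Hence $(D\varphi_k)^{-1}$ is locally bounded in every $C^l$, and so is $\varphi_k$. The Arzel\`a--Ascoli theorem gives the limit $\varphi$. Its differential is invertible, and \eqref{eq:gamma} passes to the limit.

If $F$ does not depend on $x$, the limit of \eqref{eq:sym} says that $DY(x)\in\fg$ for each column $Y$ of $(D\varphi)^{-1}$. Then $D^{m+1}Y(x)\in\fs_m=0$. So $(D\varphi)^{-1}$ is polynomial, and $\varphi$ is analytic.
\end{proof}

\end{document}
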